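# Sharp Bayesian Regret of Thompson Sampling-Guided Directed Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directed evolution improves a population of sequences by mutation, recombination and selection. Yuan et al. (2022) modelled it as a Bayesian linear bandit and proposed Thompson Sampling-guided Directed Evolution (TS-DE). For $d$ motifs, a sufficiently large population size $M$ and $T$ rounds, they gave the regret bound $\tilde O(d^2\sqrt{MT})$. We show that, with the model parameters held constant, the process they analyze has Bayesian regret
$$\tilde\Theta\big(\min\{dMT,\ d^2+Md^{3/2}\}\big)$$
for all $d,M,T\ge1$. The hidden factor is at most of order $\log^2(2dMT)$. We also find the exact long-run behavior. With noise variance $\sigma^2$ and prior precision $\lambda$, the regret is asymptotic to $(1-2^{-d})\,d\sigma^2\sqrt{\lambda/(2\pi)}\,\log^2T$. No policy has a smaller constant, even if it can synthesize arbitrary sequences and evaluate them one at a time.

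## 1 Introduction

A protein engineer can cheaply mutate and recombine the sequences already at hand. Building an arbitrary new sequence costs more, and measurements of function are expensive and noisy. Machine learning-assisted directed evolution (DE) therefore uses a fitted model to steer an evolving population, and measures one batch per generation.

Yuan et al. [1] gave a regret theory for this procedure. In their model, sequences are points of $\{0,1\}^d$ and the utility is linear with a Gaussian prior. Their algorithm, TS-DE, steers each generation with one posterior sample. Their main theorem states a Bayesian regret of $\tilde O\big(d^2\sqrt{MT}/(\mu\sqrt\lambda)\big)$ when $M=\Omega(\log(dT)/\mu^2)$, where $\mu$ is the mutation rate. They describe the dependence on $M$ and $T$ as optimal.

In this paper we show that the regret is only polylogarithmic in $T$, and we determine its size. We prove three results.

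1. For constant $\lambda,\sigma,\mu$ and every population size, the regret is $\tilde O(d^2+Md^{3/2})$ (Theorem 5.2).
2. Both terms are necessary for TS-DE (Theorem 5.3).
3. As $T\to\infty$, TS-DE attains the Bayes-optimal regret of the unconstrained bandit problem, including the leading constant (Theorem 5.4).

The analysis in [1] uses population diversity as a source of optimization progress. We also use it as a source of information. A motif that varies in the population gets measured, so it cannot remain both variable and uncertain for long.

## 2 Related work

**Evolutionary algorithms.** The closest work is [1]. From it we take the model, the algorithm, and the use of Khintchine's inequality to measure the gain from selection. Qiu et al. [2] later obtained $\tilde O(d\sqrt T)$ regret, in the linear case, for a different algorithm based on tree search. They assume a local improvement condition and local concavity. Brandenberger et al. [3] study the query complexity of genetic algorithms with guided operators. The time scale of $\sqrt d$ generations for selection with recombination is familiar from simplified genetic models [4, Chapter 19].

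**Linear bandits.** Bayesian analyses of Thompson sampling exchange the true parameter with a posterior sample [5], and we do the same. Zhu, Duchi and Van Roy [6] separate the burn-in cost from the long-run cost. In our model their result gives $\tilde O(d\sqrt n+d^2)$ for $n$ unconstrained sequential evaluations. They also prove burn-in lower bounds for action sets containing a sphere. Our $d^2$ lower bound is the analogue for the cube.

Lai [7] established the $\log^2 n$ Bayes rate and its exact constant for multi-armed bandits. Our asymptotic analysis follows his idea of integrating a gap-dependent bound against the prior. Atsidakou et al. [8] prove finite-time polylogarithmic bounds for unconstrained BayesUCB. On the cube with a Gaussian prior, their linear bandit bound grows like $\log^3n$, with a prefactor of order $d^3$ up to logarithms. They leave Thompson sampling open, and note the lack of a prior-dependent lower bound for linear bandits.

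**Remark.** Three further ingredients are standard. These are counting high-leverage observations with a determinant [9, 10], the influences of a threshold function [11], and splitting a Thompson sampling run at the time an arm has been sampled often enough [12]. To our knowledge, no polylogarithmic upper bound or matching lower bound was known for TS-DE.

## 3 Bandit model for directed evolution

### 3.1 Motif features, utility model and operators

We use the model of [1]. A sequence is a vector $x\in\{0,1\}^d$. Its coordinates are called *sites* and their values *alleles*. A population is a list of $M$ sequences, with repetitions allowed. The initial population $S_0$ is fixed and arbitrary.

**Assumption 3.1 (Utility and feedback).** The utility of $x$ is $\langle\theta^\star,x\rangle$, where $\theta^\star\sim\mathcal N(0,\lambda^{-1}I)$. Evaluating $x$ returns $u(x)$, which is its utility plus independent $\mathcal N(0,\sigma^2)$ noise. Here $\lambda,\sigma>0$.

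**Definition 3.2 (Operators).** Let $\mu\in(0,1]$. The operator $\mathtt{Mut}(x,\mathcal I,\mu)$ acts independently on the sites in $\mathcal I$, replacing each allele by a fair bit with probability $\mu$. The operator $\mathtt{Rcb}(x,y)$ takes each allele from $x$ or $y$ according to an independent fair coin.

### 3.2 Regret minimization problem

Let $x^\star$ maximize the utility, and let $S_t=(x_{t,1},\dots,x_{t,M})$ be the population evaluated in round $t$. Define
$$\operatorname{BayesRGT}(T,M)=\mathbb E\sum_{t=1}^T\sum_{j=1}^M\langle\theta^\star,x^\star-x_{t,j}\rangle .$$
An *unconstrained policy* may know $T$ and may choose each of the $MT$ sequences freely, after seeing all earlier evaluations.

We say that $\theta$ *favors* the allele $\mathbf 1\{\theta_i>0\}$ at site $i$. Let $q_i(\theta,S)$ be the fraction of $S$ that carries the other allele. Round $t$ then costs $M\sum_i|\theta_i^\star|\,q_i(\theta^\star,S_t)$.

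## 4 Thompson Sampling-guided directed evolution (TS-DE)

### 4.1 Full algorithm

Round $t$ of TS-DE has four steps.

1. **Posterior sampling.** With sums over all earlier evaluations, set
$$V_t=\lambda I+\sigma^{-2}\sum xx^\top,\qquad \Sigma_t=V_t^{-1},\qquad \hat\theta_t=\sigma^{-2}\Sigma_t\sum u(x)\,x .$$
Draw $\tilde\theta_t\sim\mathcal N(\hat\theta_t,\Sigma_t)$.
2. **Directed mutation.** Let $\mathcal I_t=\{i:q_i(\tilde\theta_t,S_{t-1})\ge1/2\}$. Apply $\mathtt{Mut}(\cdot,\mathcal I_t,\mu)$ independently to each member of $S_{t-1}$.
3. **Crossover and selection.** Produce $M$ children independently. For each, draw parents $x,y$ uniformly with replacement from the mutated population. Draw $z=\mathtt{Rcb}(x,y)$ until $\langle\tilde\theta_t,z\rangle\ge\langle\tilde\theta_t,x+y\rangle/2$.
4. **Evaluation.** The accepted children form $S_t$. Evaluate all of them.

### 4.2 Two conventions for a rejected child

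Step 3 keeps the parents after a rejection. This is the process analyzed in [1], whose proofs draw a uniform pair and then condition its child on acceptance. We call it TS-DE throughout.

The pseudocode of [1] instead draws new parents after each rejection. We call this the *redraw variant*. It gives extra weight to identical parents, whose child is always accepted, and the ascent theorem of [1] can then fail. For example, take $d$ odd, $\theta=(1,\dots,1)$, and a population of two all-zero sequences and one all-one sequence. Crossover and selection with redrawing changes the expected mean utility from $d/3$ to $2d/7+O(\sqrt d)$.

Our finite-time results concern the process analyzed in [1]. Our asymptotic result holds under both conventions.

## 5 Main results

### 5.1 Crossover selection as a measurement design

Call $\theta$ *generic* if no nonempty signed sum of its coordinates vanishes. Posterior samples are almost surely generic.

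**Theorem 5.1 (Progress and randomness of a selected child).** Let $\theta$ be generic. Let $z$ be the accepted child of parents that differ exactly on a set $D$. Write $(1+m_i)/2$ for the probability that $z_i$ is favored when $i\in D$, and set $m_i=0$ otherwise.

(a) We have $m_i\ge0$, $\|m\|_2\le1$ and $\sum_i|\theta_i|m_i\ge\|\theta_D\|_2/\sqrt2$.

(b) At most one site has $m_i>1/2$. We call such a site *dominant*.

(c) If $i\in D$ is not dominant, then $\mathbb P(|\langle a,z\rangle|\ge|a_i|/2)\ge1/4$ for every $a\in\mathbb R^d$.

*Proof.* Assume $D\ne\emptyset$. Let $(\eta_k)_{k\in D}$ be independent fair signs, with $+1$ meaning the favored allele. Put $X=\sum_{k\in D}|\theta_k|\eta_k$ and $X_{-i}=X-|\theta_i|\eta_i$. Acceptance is the event $X>0$, which has probability $1/2$. Hence
$$m_i=\mathbb E[\eta_i\operatorname{sgn}X]=\mathbb P(|X_{-i}|<|\theta_i|)\ge0 .$$
Bessel's inequality gives $\|m\|_2\le1$. Also $\sum_i|\theta_i|m_i=\mathbb E|X|$, and the sharp Khintchine inequality [13] states that $\mathbb E|X|\ge(\mathbb EX^2/2)^{1/2}$. This proves (a).

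For $i\ne k$ we have $m_i+m_k\le\mathbb E|\eta_i+\eta_k|=1$, which proves (b).

The event $X_{-i}>|\theta_i|$ implies acceptance. Given acceptance, it has probability $1-m_i\ge1/2$. On this event $z_i$ is a fair bit given the other alleles. Its two values give inner products with $a$ that differ by $|a_i|$, so one of them has modulus at least $|a_i|/2$. This proves (c). ∎

The Khintchine estimate in (a) is the one used in [1]. Parts (b) and (c) show that selection preserves enough randomness for learning at all but one of the varying sites.

### 5.2 Regret bounds of TS-DE

**Theorem 5.2 (Upper bound).** Let $\Lambda=\log(2dMT)$. There is a universal constant $C$ such that, for all $d,M,T\ge1$ and every $S_0$, TS-DE satisfies
$$\operatorname{BayesRGT}(T,M)\le\frac{C}{\mu\sqrt\lambda}\Big(Md^{3/2}\Lambda^{1/2}+d^2\Lambda^{3/2}+(1+\lambda\sigma^2)\,d^{3/2}\Lambda^2\Big).$$

**Theorem 5.3 (Lower bound).** There is a universal constant $c>0$ such that, for all parameters and every $S_0$, TS-DE satisfies
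$$\operatorname{BayesRGT}(T,M)\ge\frac c{\sqrt\lambda}\min\{dMT,\ d^2+Md^{3/2}\}.$$
Every unconstrained policy has regret at least $c\lambda^{-1/2}\min\{dMT,d^2\}$.

The regret never exceeds $dMT/\sqrt\lambda$. These two theorems therefore give the $\tilde\Theta$ statement in the abstract.

**Theorem 5.4 (Exact asymptotics and Bayes optimality).** Fix $d,M,\mu,\lambda,\sigma$ and $S_0$. TS-DE and its redraw variant both satisfy
$$\lim_{T\to\infty}\frac{\operatorname{BayesRGT}(T,M)}{\log^2T}=c^\star:=(1-2^{-d})\,d\,\sigma^2\sqrt{\frac{\lambda}{2\pi}} .$$
The infimum of the regret over all unconstrained policies is also $(c^\star+o(1))\log^2T$.

**Remark on the regret bounds.** For constant $\lambda,\sigma,\mu$, the proof in [1] arrives at $\tilde O(d^2\sqrt{MT}+Md^{5/2})$, and its theorem omits the second term as lower order in $T$. A term linear in $M$ is unavoidable, because the first round costs $Md/\sqrt{2\pi\lambda}$. Theorem 5.2 removes the factor $\sqrt{MT}$ from the first term and a factor $d$ from the second. It also removes the condition on $M$. In particular, $\sqrt{MT}$ is not the optimal rate in this model.

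**Remark on scope.** We do not claim that the dependence of Theorem 5.2 on small $\mu$ or large $\lambda\sigma^2$ is optimal. Whether that theorem holds for the redraw variant remains open.

### 5.3 Proof sketch

Complete proofs are in Appendices A–C. Call a site *resolved* once its posterior standard deviation is small compared with $|\theta_i^\star|$.

**Step 1: An information budget.** A typical informative measurement of site $i$ adds a fixed amount to its posterior precision. The standard deviations at such measurements, summed until the site is resolved, total roughly $1/|\theta_i^\star|$. After truncation at the horizon, the prior mean of this quantity is logarithmic.

**Step 2: Variation spends the budget.** Mutated sites and non-dominant varying sites are measured informatively. At a dominant site that is not being mutated, selection removes minority alleles quickly. A truncated potential accounts for these sites.

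**Step 3: Regret decomposition.** Unresolved sites are charged to the budget. The loss at resolved sites contracts at a rate of order $\min\{\mu,d^{-1/2}\}$, up to interference from unresolved sites. That interference is charged to the same budget.

**Step 4: The constant.** For large $T$, almost all regret comes from parameters with exactly one small coordinate. The problem then reduces to comparing two adjacent sequences.

## A Proof of Theorem 5.2

### A.1 Notations and filtrations

Multiplying $\theta^\star$ and the observations by $\sqrt\lambda$ does not change the populations. It replaces $(\lambda,\sigma^2)$ by $(1,\lambda\sigma^2)$ and multiplies the regret by $\sqrt\lambda$. **We therefore take $\lambda=1$ in all appendices.** In this appendix, $C$ denotes universal constants.

Let $\mathcal H_t$ be generated by everything the algorithm has drawn or observed through round $t$, and let $\mathcal F_t=\sigma(\theta^\star,\mathcal H_t)$. Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_{t-1}$ and $\tilde\theta_t$. Given $\mathcal H_{t-1}$, the vectors $\theta^\star$ and $\tilde\theta_t$ are independent with law $\mathcal N(\hat\theta_t,\Sigma_t)$.

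Let $e_i$ be the standard basis vectors, and set
$$v=1+\sigma^2,\quad \beta=2\sqrt{\log(2dM^2T^2)},\quad s_{t,i}=\sqrt{(\Sigma_t)_{ii}},\quad b_{t,i}=s_{t,i}\mathbf 1\{|\theta_i^\star|\le3\beta s_{t,i}\}.$$
The weights $b_{t,i}$ lie in $[0,1]$, are $\mathcal F_{t-1}$-measurable, and are nonincreasing in $t$. For a set $Q$ of sites, put
$$b_t(Q)=\sum_{i\in Q}b_{t,i},\qquad c_t(Q)=\min\{\sqrt d,\ b_t(Q)\}.$$
Since the weights are at most one,
$$\Big(\sum_{i\in Q}b_{t,i}^2\Big)^{1/2}\le c_t(Q),\qquad b_t(Q)\le\sqrt d\,c_t(Q).\tag{1}$$

Let $D_t$ and $m_t$ be the objects of Theorem 5.1 for the first child of round $t$. Let $D_t^\circ$ be $D_t$ with its dominant site, if any, removed. Under $\mathbb P_t$, all $M$ children and their parent pairs have the same law.

### A.2 Drift at one site

**Lemma A.1.** Write $q_{t,i}=q_i(\tilde\theta_t,S_{t-1})$. Then
$$\mathbb E_t\,q_i(\tilde\theta_t,S_t)=q_{t,i}-\mu(q_{t,i}-\tfrac12)^+-\tfrac12\mathbb E_tm_{t,i},\tag{2}$$
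$$q_{t,i}\le\mathbb P_t(i\in D_t)\quad\text{if }i\notin\mathcal I_t,\tag{3}$$
$$q_{t,i}\le2(q_{t,i}-\tfrac12)^++2\,\mathbb P_t(i\in D_t)\quad\text{for all }i.\tag{4}$$

*Proof.* Write $q=q_{t,i}$. If $q\ge1/2$, mutation changes the expected frequency to $(1-\mu)q+\mu/2$. Otherwise it changes nothing. A child is disfavored at $i$ with probability equal to the disfavored fraction of its two parents minus $m_i/2$. This gives (2).

If $i\notin\mathcal I_t$, then $\mathbb P_t(i\in D_t)=2q(1-q)\ge q$. This gives (3), and (4) for these sites.

If $i\in\mathcal I_t$, two different alleles remain different after mutation with probability $(1-\mu/2)^2+(\mu/2)^2\ge1/2$. Thus $\mathbb P_t(i\in D_t)\ge q(1-q)$. Finally, $q\le(2q-1)+2q(1-q)$ on $[1/2,1]$. ∎

### A.3 The information budget under batch update

List the evaluated sequences in order as $x^{(1)},\dots,x^{(MT)}$, and put
$$\Sigma^{(n)}=\Big(I+\sigma^{-2}\sum_{k<n}x^{(k)}x^{(k)\top}\Big)^{-1}.$$
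Evaluation $n$ *probes* site $i$ if $|\langle\Sigma^{(n)}e_i,x^{(n)}\rangle|\ge\Sigma^{(n)}_{ii}/2$. It is *exceptional* if $x^{(n)\top}\Sigma^{(n)}x^{(n)}>v$. Let $\mathcal P_{t,j}$ be the set of sites probed by $x_{t,j}$.

Define
$$h(\Delta)=\sum_{k=1}^{MT}\sqrt{8v/k}\ \mathbf 1\{\Delta\le3\beta\sqrt{8v/k}\}.$$
The bounds $\sum_{k\le K}k^{-1/2}\le2\sqrt K$ and $\mathbb P(|\theta_i^\star|\le a)\le a$ give
$$h(\Delta)\le\min\{48\beta v/\Delta,\ 6\sqrt{vMT}\},\qquad \mathbb E\,h(|\theta_i^\star|)\le24\beta v(1+\log MT).\tag{5}$$

**Lemma A.2.** The following hold on every trajectory.

(a) At most $d\log_2(1+MT)$ evaluations are exceptional.

(b) For each $i$, the sum of $b_{t,i}$ over the non-exceptional evaluations $x_{t,j}$ that probe $i$ is at most $M+1+h(|\theta_i^\star|)$.

*Proof.* (a) The matrix $B_n=I+v^{-1}\sum_{k<n}x^{(k)}x^{(k)\top}$ satisfies $B_n^{-1}\succeq\Sigma^{(n)}$. By the matrix determinant lemma, each exceptional evaluation at least doubles $\det B_n$. The final trace is at most $d(1+MT)$, so the final determinant is at most $(1+MT)^d$.

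(b) At a non-exceptional probe, the Sherman–Morrison formula gives
$$\Sigma^{(n)}_{ii}-\Sigma^{(n+1)}_{ii}=\frac{\langle\Sigma^{(n)}e_i,x^{(n)}\rangle^2}{\sigma^2+x^{(n)\top}\Sigma^{(n)}x^{(n)}}\ge\frac{(\Sigma^{(n)}_{ii})^2}{8v}.$$
Hence $1/\Sigma_{ii}^{(n)}$ increases by at least $1/(8v)$. After $k$ such probes, $\Sigma^{(n)}_{ii}\le8v/k$.

The function $\varphi(s)=s\mathbf 1\{|\theta_i^\star|\le3\beta s\}$ is nondecreasing. For evaluation $n$ in round $t$ we have $\Sigma^{(n)}_{ii}\ge s_{t+1,i}^2$, so
$$b_{t,i}\le\varphi\Big(\sqrt{\Sigma^{(n)}_{ii}}\Big)+(b_{t,i}-b_{t+1,i}).$$
Over the probes in question, the first terms sum to at most $1+h(|\theta_i^\star|)$. The second terms sum to at most $M$, by telescoping. ∎

Charge $\sqrt d$ to each exceptional evaluation and apply (b) to the others. With (5), this gives
$$\mathbb E\sum_{t,j}c_t(\mathcal P_{t,j})\le CW,\qquad W:=Md+d^{3/2}\Lambda+vd\Lambda^{3/2}.\tag{6}$$

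### A.4 Mutation and crossover produce probes

**Lemma A.3.** We have $M\sum_t\mathbb E\,c_t(D_t^\circ)\le CW$ and $M\sum_t\mathbb E\,c_t(\mathcal I_t)\le CW/\mu$.

*Proof.* Whenever $b_t(Q)>0$, concavity gives
$$c_t(\mathcal P)\ge c_t(Q)\,b_t(\mathcal P\cap Q)/b_t(Q).$$
So if $Q$ and $b_t$ are fixed, and a random set $\mathcal P$ contains each site of $Q$ with probability at least $\alpha$, then
$$\mathbb E\,c_t(\mathcal P)\ge\alpha\,c_t(Q).\tag{7}$$

*Crossover.* Consider child $j$ of round $t$. Condition on $\mathcal F_{t-1}$, $\tilde\theta_t$, the mutated population, the earlier children, and the parents of this child. This fixes the relevant matrix $\Sigma^{(n)}$. By Theorem 5.1(c) with $a=\Sigma^{(n)}e_i$, each non-dominant site where the parents differ is probed with probability at least $1/4$. Now (7) and (6) give the first claim.

*Mutation.* Let $j\le M/8+1$. Condition on $\mathcal F_{t-1}$, $\tilde\theta_t$, the first $j-1$ children, their parent indices, and the mutations of those parents. Again $\Sigma^{(n)}$ is fixed. The mutations of unused individuals retain their original independent laws.

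Fix $i\in\mathcal I_t$. At least $M/2-2(j-1)\ge M/4$ unused individuals carry the disfavored allele at $i$ before mutation. With probability at least $1/16$, both parents of child $j$ are among them. Condition on such a pair of indices and on their mutations at sites other than $i$.

Let $\nu$ be the law of the accepted child when site $i$ is deleted from both parents. There are two cases.

- If the mutated parents agree at $i$, the child has that allele, and its other sites have law $\nu$.
- If they disagree, the child's law dominates $\frac12\delta_{\rm favored}\otimes\nu$ as a measure. Indeed, adding the favored allele to a pattern accepted without site $i$ gives an accepted pattern. Its probability is at least half its $\nu$-probability.

Both parents remain disfavored at $i$ with probability at least $1/4$. At least one becomes favored with probability at least $\mu/2$. These bounds also hold when the indices coincide. The child's law therefore dominates $\frac\mu4(\delta_0+\delta_1)\otimes\nu$.

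Of two sequences that differ only at $i$, at least one probes $i$. So child $j$ probes $i$ with probability at least $\mu/64$. There are at least $M/8$ admissible values of $j$, and (7) and (6) give the second claim. ∎

### A.5 The dominant site

**Lemma A.4.** We have $M\sum_t\mathbb E\,c_t(D_t)\le CW/\mu$.

*Proof.* Put $\delta_t=\sum_ib_{t,i}\,\mathbb P_t(i\text{ is dominant in }D_t)$, so that $\delta_t\le1$. Then
$$\mathbb E_tc_t(D_t)\le\mathbb E_tc_t(D_t^\circ)+\delta_t,$$
and it remains to sum $\delta_t$.

Let $\underline q_i(S)\le1/2$ be the frequency of the rarer allele at $i$. Define
$$U_t=\sum_ib_{t,i}\,\underline q_i(S_{t-1}),\qquad\Psi_t=\min\{U_t,3\sqrt d\}.$$
For $i\notin\mathcal I_t$ we have $\underline q_i(S_{t-1})=q_{t,i}$, and (2) gives
$$\mathbb E_t\,\underline q_i(S_t)\le\underline q_i(S_{t-1})-\tfrac14\mathbb P_t(i\text{ is dominant}).$$
For $i\in\mathcal I_t$ we use only $\underline q_i(S_t)\le1/2$. Since $b_{t+1,i}\le b_{t,i}$, we obtain
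$$\mathbb E_tU_{t+1}\le U_t+b_t(\mathcal I_t)-\delta_t/4.\tag{8}$$

We claim that
$$\delta_t/4\le\Psi_t-\mathbb E_t\Psi_{t+1}+4c_t(\mathcal I_t)+\mathbb E_tc_t(D_t^\circ).\tag{9}$$

- If $b_t(\mathcal I_t)\ge\sqrt d$, the right side is at least $-3\sqrt d+4\sqrt d\ge1$.
- If $b_t(\mathcal I_t)<\sqrt d$ and $U_t\le3\sqrt d$, the claim follows from (8).
- In the remaining case, $\Psi_{t+1}\le\Psi_t$. By (3), $\mathbb E_tb_t(D_t)\ge U_t-b_t(\mathcal I_t)\ge2\sqrt d$. Removing one site leaves $\mathbb E_tb_t(D_t^\circ)\ge\sqrt d$. By (1), $\mathbb E_tc_t(D_t^\circ)\ge1\ge\delta_t$.

Take expectations in (9), sum over $t$, and multiply by $M$. The potential contributes at most $3M\sqrt d$, and Lemma A.3 bounds the other terms. ∎

### A.6 Regret decomposition

Let $A_t=\{i:|\theta_i^\star|>2\beta s_{t,i}\}$ be the set of resolved sites. It increases with $t$. Define
$$G_t=\sum_{i\in A_t}|\theta_i^\star|\,q_i(\theta^\star,S_{t-1}),\qquad H_t=\sum_{i\notin A_t}|\theta_i^\star|\,q_i(\theta^\star,S_{t-1}).$$
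The last round costs at most $Md$ in expectation, so
$$\operatorname{BayesRGT}(T,M)\le Md+M\sum_{t=1}^T\mathbb E[G_t+H_t].\tag{10}$$

Let $\mathcal E_t$ be the event that $|\tilde\theta_{t,i}-\theta_i^\star|\le\beta s_{t,i}$ for all $i$. The Gaussian tail bound gives $\mathbb P(\mathcal E_t^c)\le2de^{-\beta^2/4}=(MT)^{-2}$. Both vectors are marginally standard Gaussian, so by Cauchy–Schwarz,
$$\mathbb E\big[\|\theta^\star\|_1\mathbf 1_{\mathcal E_t^c}\big]\le\frac d{MT},\qquad \mathbb E\big[\|\tilde\theta_t\|_1\mathbf 1_{\mathcal E_t^c}\big]\le\frac d{MT}.\tag{11}$$

### A.7 Bounding the unresolved part

Both $S_{t-1}$ and $s_t$ are $\mathcal H_{t-1}$-measurable. We may therefore exchange $\theta^\star$ and $\tilde\theta_t$:
$$\mathbb EH_t=\mathbb E\sum_i|\tilde\theta_{t,i}|\,\mathbf 1\{|\tilde\theta_{t,i}|\le2\beta s_{t,i}\}\,q_{t,i}.$$
On $\mathcal E_t$, the indicator forces $|\theta_i^\star|\le3\beta s_{t,i}$, so each summand is at most $2\beta b_{t,i}q_{t,i}$. By (3), (1) and (11),
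$$\mathbb EH_t\le2\beta\sqrt d\ \mathbb E[c_t(\mathcal I_t)+c_t(D_t)]+\frac d{MT}.\tag{12}$$

### A.8 Bounding the resolved part

Put $\bar G_t=\sum_{i\in A_t}|\theta_i^\star|q_i(\theta^\star,S_t)$, and work first on $\mathcal E_t$. For $i\in A_t$, the ratio $\tilde\theta_{t,i}/\theta_i^\star$ lies in $[1/2,3/2]$. For $i\notin A_t$, we have $|\tilde\theta_{t,i}|\le3\beta b_{t,i}$.

By (2), $G_t-\mathbb E_t\bar G_t=\mu g_1+g_2/2$, where
$$g_1=\sum_{i\in A_t}|\theta_i^\star|(q_{t,i}-\tfrac12)^+,\qquad g_2=\mathbb E_t\sum_{i\in A_t}|\theta_i^\star|m_{t,i}.$$
Apply (4), then Cauchy–Schwarz, then Theorem 5.1(a):
$$
\begin{aligned}
G_t&\le2g_1+4\sqrt d\ \mathbb E_t\|(\tilde\theta_t)_{D_t}\|_2\\
&\le2g_1+4\sqrt{2d}\ \mathbb E_t\sum_i|\tilde\theta_{t,i}|m_{t,i}\\
&\le2g_1+9\sqrt d\,g_2+17\beta\sqrt d\ \mathbb E_tc_t(D_t).
\end{aligned}
$$
In the last line, the sites outside $A_t$ are bounded using $\|m_t\|_2\le1$ and (1).

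Let $\kappa=\max\{2/\mu,18\sqrt d\}$. Including the event $\mathcal E_t^c$, we obtain
$$G_t\le\kappa(G_t-\mathbb E_t\bar G_t)+17\beta\sqrt d\ \mathbb E_tc_t(D_t)+\kappa\|\theta^\star\|_1\mathbf 1_{\mathcal E_t^c}.$$
Each site enters $A_t$ at most once, and $G_{t+1}-\bar G_t\le\sum_{i\in A_{t+1}\setminus A_t}|\theta_i^\star|$. Hence $\sum_t(G_t-\bar G_t)\le\|\theta^\star\|_1$. With (11), this gives
$$M\sum_t\mathbb EG_t\le2\kappa Md+17\beta\sqrt d\,M\sum_t\mathbb E\,c_t(D_t).\tag{13}$$

### A.9 Final bound

Insert (12) and (13) into (10), and apply Lemmas A.3 and A.4. The regret is at most $C\beta\sqrt d\,W/\mu$. Since $\beta^2\le8\Lambda$, undoing the scaling proves Theorem 5.2. ∎

## B Proof of Theorem 5.3

### B.1 The cost of learning

Consider any unconstrained policy, and let $\hat\theta$ be the posterior mean before evaluation $n$. At least $d-n+1$ eigenvalues of $\Sigma^{(n)}$ equal one. Therefore
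$$\mathbb E\|\hat\theta\|_2^2=d-\mathbb E\operatorname{tr}\Sigma^{(n)}\le n-1.$$
Since $\mathbb E\hat\theta=0$, the expected utility of this evaluation is at most
$$\sum_i\mathbb E\hat\theta_i^+=\tfrac12\mathbb E\|\hat\theta\|_1\le\tfrac12\sqrt{d(n-1)}.$$
The expected optimal utility is $d/\sqrt{2\pi}$. So each evaluation with $n-1\le d/4$ costs at least $d/7$, and
$$\operatorname{BayesRGT}(T,M)\ge\tfrac d7\min\{MT,d/4\}.\tag{14}$$

### B.2 The cost of moving the population

Now consider TS-DE. Let $y_t$ be the mean of $S_t$ minus $(\frac12,\dots,\frac12)$. Choose signs $\zeta_i$ with $\zeta_iy_{0,i}\le0$, and set
$$\psi(y)=\big\|\big((\zeta_iy_i)^+\big)_i\big\|_2.$$
This function is 1-Lipschitz, and $\psi(y_0)=0$. For a centered random vector $Z$, the inequality $((a+z)^+)^2\le(a^++z)^2$ gives
$$\mathbb E\psi(y+Z)^2\le\psi(y)^2+\mathbb E\|Z\|_2^2 .$$

In conditional mean, mutation multiplies some coordinates of $y$ by $1-\mu$, which cannot increase $\psi$. Crossover and selection shift the conditional mean by a vector of norm at most $1/2$, by Theorem 5.1(a). Each of the two steps produces $M$ conditionally independent sequences. Each therefore adds centered noise with second moment at most $d/(4M)$.

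Thus $a_t=\mathbb E\psi(y_t)^2$ satisfies
$$a_t\le\Big(\sqrt{a_{t-1}+\tfrac d{4M}}+\tfrac12\Big)^2+\tfrac d{4M}.$$
By induction, $\sqrt{a_t}\le t/2+\sqrt{td/(2M)}$.

If $\zeta_i\theta_i^\star>0$, then $q_i(\theta^\star,S_t)=\frac12-\zeta_iy_{t,i}$. The expected regret per sequence in round $t$ is therefore at least
$$\mathbb E\sum_i(\zeta_i\theta_i^\star)^+\big(\tfrac12-(\zeta_iy_{t,i})^+\big)\ge\frac d{2\sqrt{2\pi}}-\sqrt{\frac{d\,a_t}2}.$$
This is at least $d/10$ when $t\le\min\{M,\sqrt d\}/50$. In addition, round one always costs $d/\sqrt{2\pi}$ per sequence, because $S_1$ is independent of $\theta^\star$. Hence
$$\operatorname{BayesRGT}(T,M)\ge10^{-3}Md\min\{T,M,\sqrt d\}.\tag{15}$$
The theorem follows from (14) when $M\le\sqrt d$, and from (15) when $M>\sqrt d$. ∎

## C Proof of Theorem 5.4

### C.1 Notations

In this appendix, $C$ may depend on $d,M,\mu,\sigma$. The arguments apply under both conventions. From Appendix A we use only the notation, (5), and the pathwise Lemma A.2. Note that $\beta^2=\Theta(\log T)$.

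Let $\bar\Phi$ be the standard Gaussian upper tail. For each site $k$, define the following.

- $N_{t,k}$ counts the members of $S_t$ whose allele at $k$ differs from $x_k^\star$.
- $Y_{t,k}$ counts those whose allele differs from the *greedy* allele $\mathbf 1\{\hat\theta_{t,k}>0\}$.
- $\chi_{t,k}=\mathbf 1\{q_k(\tilde\theta_t,S_{t-1})>0\}$, and $\bar\chi_{t,k}=\mathbb E[\chi_{t,k}\mid\mathcal F_{t-1}]$.
- $\omega_{t,k}=\mathbb P(\tilde\theta_{t,k}\theta_k^\star<0\mid\mathcal F_{t-1})$.

The regret is $\sum_iR_i$, where $R_i=\mathbb E\sum_t|\theta_i^\star|N_{t,i}$. Fix $i$ and $\varepsilon\in(0,1/4)$, and write $\Delta$ for the modulus of the $i$th coordinate of the parameter. Let
$$\mathcal T=\{\theta:\ T^{-1/2+\varepsilon}\le\Delta\le T^{-\varepsilon},\quad \varepsilon\le|\theta_k|\le1/\varepsilon\ \text{ for all }k\ne i\}.$$
Let $\mathcal T'\subset\mathcal T$ consist of the parameters whose optimal sequence is not $e_i$. The constants $C$ do not depend on $\varepsilon$, while $O(\cdot)$ and $o(\cdot)$ may.

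Write $\Pi$ for the prior and $\varrho=\mathbb P(\varepsilon\le|\theta_1^\star|\le1/\varepsilon)$. The set $\mathcal T'$ omits exactly one of the $2^d$ orthants. Substituting $w=\log(T\Delta^2)$ gives
$$\int_{\mathcal T'}\frac{2\sigma^2\log(T\Delta^2)}{\Delta}\,d\Pi=\Big((1-4\varepsilon)\varrho^{d-1}\frac{c^\star}d+o(1)\Big)\log^2T.\tag{16}$$

### C.2 Properties of the evolution at one site

**Lemma C.1.** For every site $k$, all $T\ge2$, and all $(\mathcal F_t)$-stopping times $\tau\le\tau'\le T$,
$$\mathbb E\Big[\sum_{\tau<t\le T}b_{t,k}\bar\chi_{t,k}\,\Big|\,\mathcal F_\tau\Big]\le C\big(\log T+h(|\theta_k^\star|)\big),\tag{17}$$
$$\mathbb E\Big[\sum_{\tau<t\le\tau'}N_{t,k}\,\Big|\,\mathcal F_\tau\Big]\le C+C\,\mathbb E\Big[\sum_{\tau<t\le\tau'}\omega_{t,k}\,\Big|\,\mathcal F_\tau\Big].\tag{18}$$
Moreover,
$$\mathbb E[Y_{t,k}\mid\mathcal F_{t-1}]\le2M\bar\chi_{t,k},\qquad\bar\Phi(|\hat\theta_{t,k}|/s_{t,k})\le\bar\chi_{t,k}.\tag{19}$$

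*Proof.* Put $p=\mu M^{-2M}/2$. Under either convention, a proposal that uses the same individual as both parents is accepted. We need three facts.

(i) If $k\in\mathcal I_t$, the first child probes $k$ with $\mathbb P_t$-probability at least $p$. Indeed, with probability $M^{-2}$ the first proposal uses individual 1 twice. Its mutated allele at $k$ is independent of its other alleles and takes each value with probability at least $\mu/2$.

(ii) With $\mathbb P_t$-probability at least $p$, all of $S_t$ carries the allele favored by $\tilde\theta_t$ at $k$. Indeed, some mutated individual carries it with probability at least $\mu/2$. With probability $M^{-2M}$, the first $M$ proposals use only that individual.

(iii) If $\chi_{t,k}=0$, then all of $S_t$ carries the favored allele at $k$.

Let $\rho_t$ indicate that both alleles occur at $k$ in $S_t$. Then $\chi_{t,k}\le\rho_{t-1}+\mathbf 1\{k\in\mathcal I_t\}$. By (ii) and (iii), $\mathbb E_t\rho_t\le(1-p)\chi_{t,k}$. Since $b_{t,k}$ is nonincreasing, the left side $Z$ of (17) satisfies
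$$Z\le1+(1-p)Z+\mathbb E\Big[\sum_{\tau<t\le T}b_{t,k}\mathbf 1\{k\in\mathcal I_t\}\,\Big|\,\mathcal F_\tau\Big].$$
By (i) and Lemma A.2, the last term is at most $p^{-1}\big(d\log_2(1+MT)+M+1+h(|\theta_k^\star|)\big)$. This proves (17).

Facts (ii) and (iii) also give
$$\mathbb P(N_{t,k}>0\mid\mathcal F_{t-1})\le(1-p)\mathbf 1\{N_{t-1,k}>0\}+\omega_{t,k}.$$
Sum over the predictable interval $(\tau,\tau']$, rearrange, and use $N_{t,k}\le M$. This proves (18).

If all of $S_{t-1}$ carries the greedy allele, then $Y_{t,k}>0$ forces $\chi_{t,k}=1$. Otherwise $\chi_{t,k}=1$ whenever $\tilde\theta_t$ favors the greedy allele, so $\bar\chi_{t,k}\ge1/2$. This proves the first part of (19). The second part holds because at least one sign of $\tilde\theta_{t,k}$ gives $\chi_{t,k}=1$. ∎

### C.3 Regret decomposition

Given $\mathcal H_{t-1}$ and $S_t$, the law of $\theta^\star$ is still $\mathcal N(\hat\theta_t,\Sigma_t)$. A sequence $x$ incurs regret $(\theta_i^\star)^+-\theta_i^\star x_i$ at site $i$. Therefore
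$$R_i=\mathbb E\sum_t\big(|\hat\theta_{t,i}|Y_{t,i}+M\ell_t\big),\qquad\ell_t=\mathbb E[(\theta_i^\star)^+\mid\mathcal H_{t-1}]-\hat\theta_{t,i}^+.\tag{20}$$
A standard Gaussian $g$ satisfies $\mathbb E(g-z)^+\le\bar\Phi(z)$ for $z\ge0$. Hence $0\le\ell_t\le s_{t,i}\bar\Phi(|\hat\theta_{t,i}|/s_{t,i})$.

For $\alpha>0$, let $\tau(\alpha)$ be the largest $t\in\{0,\dots,T\}$ such that
$$|\hat\theta_{r,k}-\theta_k^\star|\le\alpha s_{r,k}\quad\text{for all }1\le r\le t\text{ and all }k.$$
This is a stopping time, because $\hat\theta_r$ and $s_r$ are predictable. A union bound gives $\mathbb P(\tau(\beta)<T)\le T^{-3}$. By Cauchy–Schwarz, the rounds after $\tau(\beta)$ contribute $o(1)$ to (20).

For $t\le\tau(\beta)$ and any $k$, there are two cases.

- If $b_{t,k}>0$, then $|\hat\theta_{t,k}|\le4\beta b_{t,k}$.
- If $b_{t,k}=0$, then $\hat\theta_{t,k}$ has the correct sign and $2\beta s_{t,k}\le|\hat\theta_{t,k}|\le2|\theta_k^\star|$. In particular, $Y_{t,k}=N_{t,k}$ and $\omega_{t,k}\le1/T$.

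The rounds of the second kind form a final predictable interval, to which (18) applies.

For a stopping time $\tau$, put $L(\tau)=\sum_{\tau<t\le\tau(\beta)}|\hat\theta_{t,i}|Y_{t,i}$. The two cases, Lemma C.1 and (5) give
$$R_i=\mathbb EL(0)+O(\log^{3/2}T),\tag{21}$$
$$\mathbb E[L(\tau)\mid\mathcal F_\tau]\le C\big(\Delta+\beta\log T+\beta h(\Delta)\big).\tag{22}$$

We now integrate $\beta h(\Delta)$ over the complement of $\mathcal T$, using (5).

- The ranges $\Delta\le T^{-1/2}$ and $\Delta\ge1$ contribute $O(\log T)$.
- The ranges $[T^{-1/2},T^{-1/2+\varepsilon}]$ and $[T^{-\varepsilon},1]$ contribute at most $C\varepsilon\log^2T$.
- Some other coordinate is out of range with probability at most $C\varepsilon$, independently of $\Delta$. This contributes at most $C\varepsilon\log^2T$.

Consequently,
$$\mathbb E[L(0)\mathbf 1\{\theta^\star\notin\mathcal T\}]\le C\varepsilon\log^2T+O(\log^{3/2}T).\tag{23}$$

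### C.4 Parameters with one small coordinate

**Lemma C.2.** Let $K=2(1+\varepsilon)\sigma^2\Delta^{-2}\log(T\Delta^2)$ on $\mathcal T'$, and let $K=0$ on $\mathcal T\setminus\mathcal T'$. Uniformly over $\theta^\star\in\mathcal T$,
$$\mathbb E[L(0)\mid\theta^\star]\le\Delta K+o(\log T)/\Delta .$$

*Proof.* Condition on $\theta^\star\in\mathcal T$ throughout, and take $T$ large. The right side of (22) is then at most $C(\log T)/\Delta$. Put $\gamma=\log^{1/8}T$ and $\tau_4=\tau(\gamma)\le\tau(\beta)$.

**Step 1: Rounds after $\tau_4$.** Generate in advance an independent noise sequence for each $x\in\{0,1\}^d$, with partial sums $Z_x(n)$. Let $n_x$ count the evaluations of $x$ before round $t$. Then
$$V_t(\hat\theta_t-\theta^\star)=-\theta^\star+\sigma^{-2}\sum_xZ_x(n_x)\,x,\qquad\|x\|_{\Sigma_t}\le\frac\sigma{\sqrt{n_x}},\tag{24}$$
where $\|x\|_\Sigma^2=x^\top\Sigma x$. It follows that
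$$\max_k\frac{|\hat\theta_{t,k}-\theta_k^\star|}{s_{t,k}}\le\|\hat\theta_t-\theta^\star\|_{V_t}\le\|\theta^\star\|_2+\sum_x\max_{1\le n\le MT}\frac{|Z_x(n)|}{\sigma\sqrt n}.$$
The first term is bounded on $\mathcal T$. The second does not depend on $\theta^\star$, and is almost surely $O(\sqrt{\log\log T})$ by the law of the iterated logarithm.

Hence $\mathbb P(\tau_4<T)=o(1)$ uniformly. The sum $L(\tau_4)$ vanishes unless $\tau_4<T$. Applying (22) at $\tau_4$ gives $\mathbb EL(\tau_4)=o(\log T)/\Delta$.

**Step 2: Errors at other sites.** Let $k\ne i$ and $t\le\tau_4$. If $|\hat\theta_{t,k}|>\gamma s_{t,k}$, then $N_{t,k}=Y_{t,k}$. Otherwise $\bar\chi_{t,k}\ge\bar\Phi(\gamma)$. In both cases, (19) yields
$$\mathbb E[N_{t,k}\mid\mathcal F_{t-1}]\le M\bar\chi_{t,k}/\bar\Phi(\gamma).$$
Here $1/\bar\Phi(\gamma)=T^{o(1)}$. When $b_{t,k}>0$ we have $b_{t,k}\ge\varepsilon/(3\beta)$, and we apply (17). When $b_{t,k}=0$ we apply (18). Thus $N'=\sum_{k\ne i}\sum_{t\le\tau_4}N_{t,k}$ satisfies
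$$\mathbb EN'\le T^{o(1)}\le\Delta^{-2}.\tag{25}$$

**Step 3: Early rounds.** Let $\tau_1$ be the last round $t\le\tau_4$ with $\gamma^2s_{t,i}\ge\Delta$, or zero if there is none. It is a stopping time, since $s_{t,i}$ is predictable and nonincreasing.

For $t\le\tau_1$ we have $b_{t,i}=s_{t,i}$ and $|\hat\theta_{t,i}|\le2\gamma^2b_{t,i}$. By (17), (19) and (5), these rounds contribute at most
$$C\gamma^2(\log T+\beta/\Delta)=o(\log T)/\Delta .$$

For $\tau_1<t\le\tau_4$ we have $|\hat\theta_{t,i}-\theta_i^\star|\le\Delta/\gamma$. Therefore
$$|\hat\theta_{t,i}|Y_{t,i}\le(1+\gamma^{-1})\Delta N_{t,i},\qquad\omega_{t,i}\le\exp\Big(-\frac{(1-\gamma^{-1})^2\Delta^2}{2s_{t,i}^2}\Big)\le e^{-\gamma^4/8}.\tag{26}$$

**Step 4: Sampling the optimum.** Let $J=\lceil\Delta^{-2}\log^2T\rceil$ and $\tau_2=\min\{\tau_1+J,\tau_4\}$. By (18) and (26),
$$\mathbb E\sum_{\tau_1<t\le\tau_2}N_{t,i}\le C(1+Je^{-\gamma^4/8})\le\Delta^{-2}.\tag{27}$$
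Let $\mathcal B\in\mathcal F_{\tau_2}$ be the event that $\tau_2<\tau_4$ and $x^\star$ has been evaluated fewer than $J/2$ times by the end of round $\tau_2$.

On $\mathcal B$, at least $J/2$ evaluations in $(\tau_1,\tau_2]$ are wrong at some site. By (25), (27) and Markov's inequality, $\mathbb P(\mathcal B)\le4/\log^2T$. Applying (22) at $\tau_2$ gives $\mathbb E[L(\tau_2)\mathbf 1_{\mathcal B}]=o(1)/\Delta$.

**Step 5: Sampling its neighbor.** Let $x'$ be $x^\star$ with site $i$ flipped. Let $\tau_3$ be the first time $t\ge\tau_2$ by which $x'$ has been evaluated at least $K$ times, capped at $\tau_4$. A sequence that is wrong at $i$ either equals $x'$ or is also wrong elsewhere. Hence
$$\sum_{\tau_2<t\le\tau_3}N_{t,i}\le K+M+N'.\tag{28}$$

On $\mathcal B^c$ and for $\tau_3<t\le\tau_4$, (24) gives
$$s_{t,i}=\|x^\star-x'\|_{\Sigma_t}\le\sigma\sqrt{2/J}+\|x'\|_{\Sigma_t}.$$
On $\mathcal T'$, the right side is at most $(1+o(1))\sigma/\sqrt K$. On $\mathcal T\setminus\mathcal T'$ we have $x'=0$, so it equals $\sigma\sqrt{2/J}$.

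In both cases (26) gives $\omega_{t,i}\le1/(T\Delta^2)$. By (18),
$$\mathbb E\Big[\mathbf 1_{\mathcal B^c}\sum_{\tau_3<t\le\tau_4}N_{t,i}\Big]\le C\Delta^{-2}.\tag{29}$$

The counts in (27)–(29) have total expectation at most $K+C\Delta^{-2}$. Multiply by $(1+\gamma^{-1})\Delta$, as in (26), and add the contributions from Steps 1, 3 and 4. This proves the lemma. ∎

Since $\int_{\mathcal T}\Delta^{-1}d\Pi=O(\log T)$, Lemma C.2 together with (16), (21) and (23) gives
$$\limsup_{T\to\infty}\frac{R_i}{\log^2T}\le(1+\varepsilon)\frac{c^\star}d+C\varepsilon .$$
Summing over $i$ and letting $\varepsilon\to0$ proves the upper bound in Theorem 5.4.

### C.5 Lower bound for every policy

Consider any unconstrained policy, possibly depending on $T$. Let $R(\theta)$ be its expected regret when $\theta^\star=\theta$. We may assume $\int R\,d\Pi\le c^\star\log^2T$, since otherwise there is nothing to prove for that $T$.

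We use two standard facts [14, Lemma 15.1 and Theorem 14.2]. The laws of the observed history under $\theta$ and $\theta'$ have divergence
$$\mathrm{KL}=\frac1{2\sigma^2}\,\mathbb E_\theta\sum_n\langle\theta-\theta',x^{(n)}\rangle^2 .$$
Moreover, every event $A$ satisfies $\mathbb P_\theta(A)+\mathbb P_{\theta'}(A^c)\ge\frac12e^{-\mathrm{KL}}$.

For $\theta\in\mathcal T'$, define
$$\theta'=\begin{cases}\theta-(1+\varepsilon)\theta_ie_i,&\theta_i<0,\\ \theta-(1+\varepsilon)\theta_i(e_i-e_k),&\theta_i>0.\end{cases}$$
In the second case, $k$ is the first site other than $i$ with $\theta_k>0$. It exists by the definition of $\mathcal T'$.

Let $x^\star$ be optimal for $\theta$. Then $\theta_i'=-\varepsilon\theta_i$ and $\langle\theta-\theta',x^\star\rangle=0$. Also $|\langle\theta-\theta',x\rangle|\le(1+\varepsilon)\Delta$ for every $x$.

Let $N$ count the evaluations with $x_i\ne x_i^\star$. An error at any other site costs at least $\varepsilon$, so
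$$\mathrm{KL}\le\frac{(1+\varepsilon)^2\Delta^2}{2\sigma^2}\Big(\mathbb E_\theta N+\frac{R(\theta)}\varepsilon\Big).$$
For $A=\{N\ge MT/2\}$, Markov's inequality gives
$$\mathbb P_\theta(A)+\mathbb P_{\theta'}(A^c)\le\frac{2(R(\theta)+R(\theta'))}{\varepsilon\Delta T}.$$
Combining these inequalities yields
$$\Delta\,\mathbb E_\theta N\ge\frac{2\sigma^2}{(1+\varepsilon)^2\Delta}\Big[\log(T\Delta^2)-\log\frac{4\Delta(R(\theta)+R(\theta'))}{\varepsilon}\Big]-\frac{T^{-\varepsilon}R(\theta)}\varepsilon.\tag{30}$$

We integrate (30) over $\mathcal T'$. The last term contributes $o(1)$.

On each orthant, the map $\theta\mapsto\theta'$ is linear, with determinant of modulus $\varepsilon$. The image of $\mathcal T'$ lies in a bounded set that does not depend on $T$, and the prior density is bounded below there. A change of variables therefore gives
$$\int_{\mathcal T'}\big(R(\theta)+R(\theta')\big)\,d\Pi(\theta)=O(\log^2T).$$
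The measure $\Delta^{-1}d\Pi$ has mass $\Theta(\log T)$ on $\mathcal T'$. By Jensen's inequality, the integral of the second logarithm in (30) against this measure is at most $O(\log T\log\log T)$.

With (16), we conclude that
$$R_i\ge\Big(\frac{(1-4\varepsilon)\varrho^{d-1}}{(1+\varepsilon)^2}\cdot\frac{c^\star}d-o(1)\Big)\log^2T,$$
uniformly over the policies considered. Summing over $i$ and letting $\varepsilon\to0$ shows that the infimum of the regret is at least $(c^\star-o(1))\log^2T$.

TS-DE and its redraw variant are particular unconstrained policies, and Section C.4 shows that both attain this value. Undoing the scaling completes the proof of Theorem 5.4. ∎
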